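# SHARP LIMITS ON MIXED AND STEP LENGTH DEPENDENT TERMINATION RULES FOR AN INEXACT PRIMAL-DUAL INTERIOR POINT METHOD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**
We study the inexact Kojima–Megiddo–Mizuno method for linear programming with its maximal step length. We consider three termination rules for the linear solver: mixing exact and inexact solves, tying the tolerance to the step length, and prescribing a decreasing forcing sequence. For each we find a necessary and sufficient condition for convergence under all residuals that the rule accepts. With equal primal and dual steps, $O(\ln^2k)$ inexact solves among the first $k$ iterations cannot prevent convergence on a solvable problem. In contrast, $\ln^{2+\varepsilon}k$ of them can stall the method, from a suitable start, on every strictly feasible problem with $m$ equations, $n$ variables and $2\le m\le n-2$. A relative tolerance proportional to $\exp(-\alpha^{-s})$ at step length $\alpha$ suffices for all solvable problems exactly when $s\ge1/2$. The thresholds are different when the primal and dual steps may differ.

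**KEYWORDS:** global convergence, inexact search direction, infeasible interior point algorithm, mixed method, lower bound.

**MSC:** 90C51, 90C05, 49M15.

**RESUMEN**
Para tres reglas de parada del método inexacto de Kojima, Megiddo y Mizuno con paso máximo, se dan condiciones necesarias y suficientes de convergencia frente a todos los residuos admitidos.

**PALABRAS CLAVE:** convergencia global, dirección inexacta, método mixto, cota inferior.

## 1. INTRODUCTION

Let $A$ be an $m\times n$ matrix of rank $m$. We are concerned with the pair of linear programs

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+z=c,\ z\ge0\}.\tag{1.1}$$

The pair is *solvable* if both problems are feasible, and *strictly feasible* if there are feasible points with $x>0$ and $z>0$. When an interior point method computes its directions iteratively, a termination rule specifies how large the residual $r^k$ of the Newton equations may be.

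Kojima, Megiddo and Mizuno [1] introduced the exact algorithm that underlies this paper. Bellavia [2] related inexact interior point methods to inexact Newton methods [3]. Korzak [4] analysed residuals proportional to the current infeasibility. Freund, Jarre and Mizuno [5] used tolerances that depend on the smallest singular value of $A$, and Zhou and Toh [6] proved a polynomial bound for an inexact method in semidefinite programming. Al-Jeiroudi and Gondzio [7] moved the residual into the complementarity equation. Zanetti and Gondzio [8] monitored step lengths inside the Krylov solver. These works give sufficient conditions for convergence.

Baryamureeba, Steihaug and El Ghami [9], extending [10], compare $r^k$ with the gap $g_k=(x^k)^Tz^k$. They state global convergence under $\|r^k\|\le\eta g_k$, and under a second rule whose forcing term is bounded by a multiple of the step length. They also state it for mixed methods such as [11], which use direct and iterative solvers at different iterations. In this paper we determine how far these ideas can be taken. With $\alpha_k$ the longest admissible common step, we consider three rules.

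- **Rule M.** $\|r^k\|\le\eta g_k$ at the iterations $k_1<k_2<\cdots$, and $r^k=0$ at all others.
- **Rule S.** $\|r^k\|\le\phi(\alpha_k)g_k$, where $\phi(t)\downarrow0$ as $t\downarrow0$.
- **Rule F.** $\|r^k\|\le\eta_kg_k$, where $\eta_k\downarrow0$.

The primal and dual steps are either *equal* to $\alpha_k$, or *free* to be longer, as in [9]. A run *stalls* if it never meets the stopping test. We prove that, in each of the six cases below, some run stalls on some problem of the stated class **if and only if** the condition holds.

| Rule and class | Equal steps | Free steps |
|---|---|---|
| M, strictly feasible | (M1) $\sum_j(\ln k_j/j)^2<\infty$ | (M2) $\sup_j2^{-j}\ln k_j<\infty$ |
| S, solvable | (S1) $\int_0^1\frac{\lvert\ln\phi(t)\rvert}{\sqrt t}\,dt<\infty$ | (S2) $\int_0^1\frac{\lvert\ln\phi(t)\rvert}{1+\lvert\ln t\rvert}\,dt<\infty$ |
| F, solvable | (F1) $\sum_k(\ln\eta_k/k)^2<\infty$ | (F2) $\sum_k2^{-k}\lvert\ln\eta_k\rvert<\infty$ |

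With equal steps the threshold for Rule M lies at about $\ln^2k$ inexact solves among the first $k$ iterations. With free steps, $\log_2\log_2k$ of them are enough for a stall. No power of the step length makes Rule S safe on all solvable problems, and summability of the forcing terms does not make Rule F safe.

For equal steps and $2\le m\le n-2$ the conditions hold problem by problem. Rule M stalls on every strictly feasible problem under (M1). Rules S and F stall on every solvable problem that is not strictly feasible under (S1) and (F1), even from the usual start $x=z=\rho e$ with $\rho$ large. Problems without interior points are common: Haeser, Hinder and Ye [12] report 64 among 95 NETLIB problems.

In particular, Theorem 3.1 of [9] and the statement there on mixed methods do not hold as given. Their proof treats the part of the neighborhood with gap between two positive constants as compact. That set can be unbounded; the argument in [1] bounds $\|(x,z)\|_1$ instead.

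The closest earlier negative results known to us are the example of Wächter and Biegler [13], where exact steps stall on a problem with nonlinear constraints, and the result in [12] that multipliers can diverge when infeasibility falls faster than the gap. We know of no earlier necessary and sufficient condition for any of the three rules.

### 1.1. Overview and Notation

Section 2 specifies the algorithm. Section 3 shows that a stall implies the conditions in the table, and Section 4 constructs stalls under these conditions. Section 5 discusses the scope of the results.

The norm $\|\cdot\|$ is Euclidean, $e$ is the vector of ones, $X=\operatorname{diag}(x)$ and $Z=\operatorname{diag}(z)$. We write $W$ for the null space of $A$, and $A^+=A^T(AA^T)^{-1}$. The letter $C$ denotes a positive constant that may change from line to line. The iteration index is omitted when it is clear.

## 2. THE INEXACT ALGORITHM AND ITS TERMINATION RULES

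Put $\xi=b-Ax$, $\zeta=c-A^Ty-z$, $\pi_i=x_iz_i$ and $g=x^Tz$. Throughout, we fix arbitrary parameters

$$0<\beta_1<\beta_2<\beta_3<1,\qquad 0<\gamma<1,\qquad \gamma_p,\gamma_d,\epsilon,\epsilon_p,\epsilon_d>0.$$

Let $\bar\gamma=\max\{\gamma_p,\gamma_d\}$ and, as in [9], fix $0<\bar\eta<\min\{1,\beta_1/\bar\gamma\}$. The neighborhood $\mathcal N$ consists of the points with $x,z\ge0$ such that

$$\pi_i\ge\gamma g/n\quad(i=1,\dots,n),\tag{2.1}$$

$$\|\xi\|\le\max\{g/\gamma_p,\epsilon_p\},\qquad\|\zeta\|\le\max\{g/\gamma_d,\epsilon_d\}.\tag{2.2}$$

An inexact direction with residual $r=(\bar r,\hat r)$ is the solution of

$$A\Delta x=\xi+\bar r,\qquad A^T\Delta y+\Delta z=\zeta+\hat r,\qquad Z\Delta x+X\Delta z=\beta_1(g/n)e-XZe.\tag{2.3}$$

We write $g(\alpha)$, $\pi_i(\alpha)$, and so on, for the values after a common step of length $\alpha$.

**Algorithm 2.1.**

Step 1. *Take a point of $\mathcal N$ and set $k=1$.*

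Step 2. *Stop if $g_k\le\epsilon$, $\|\xi^k\|\le\epsilon_p$ and $\|\zeta^k\|\le\epsilon_d$.*

Step 3. *Find a direction (2.3) that the termination rule accepts.*

Step 4. *Let $\alpha_k\le1$ be the largest number such that, for all $\alpha\in[0,\alpha_k]$, the common step $\alpha$ stays in $\mathcal N$ and $g(\alpha)\le(1-\alpha(1-\beta_2))g_k$.*

Step 5. *Move $x$ with step length $\alpha_p$ and $(y,z)$ with step length $\alpha_d$. Here $\alpha_p,\alpha_d\in[\alpha_k,1]$, the new point must lie in $\mathcal N$, and $g_{k+1}\le(1-\alpha_k(1-\beta_3))g_k$ must hold. Increase $k$ and return to Step 2.*

Equal steps means $\alpha_p=\alpha_d=\alpha_k$, and free steps means any choice allowed by Step 5. We take $\alpha_k$ maximal, as in [1], since otherwise arbitrarily short steps would cause a trivial stall. The test in [9] for a gap above its initial bound is omitted, because the gap decreases.

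A point of $\mathcal N$ with $g\le\epsilon^*=\min\{\epsilon,\gamma_p\epsilon_p,\gamma_d\epsilon_d\}$ passes Step 2. Hence $g>\epsilon^*$ and $x,z>0$ whenever Step 3 is reached.

In Rule M we assume $0<\eta\le\bar\eta$. In Rule F the numbers $\eta_k\in(0,\bar\eta]$ are nonincreasing and tend to zero. In Rule S the function $\phi:[0,1]\to[0,\bar\eta]$ is nondecreasing, vanishes only at $0$, and is continuous there.

Rule S is applied to the step length of the candidate direction. By Lemma 3.1 below, it is met once the inner residual is small enough. Condition (3.27) of [9], imposed separately at each iteration, corresponds to a $\phi$ that is linear near zero. There the forcing term multiplies $g+\|\xi\|+\|\zeta\|\ge g$, so our examples satisfy that test too.

## 3. CONVERGENCE

Assume that (1.1) is solvable. Define

$$p=X^{-1}\Delta x,\qquad q=Z^{-1}\Delta z,\qquad P=\max\{1,\|p\|_\infty,\|q\|_\infty\}.$$

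By (2.3), $p+q=s$, where $s_i=\beta_1g/(n\pi_i)-1\in[-1,1/\gamma-1]$. We use the inner product $\langle u,v\rangle=\sum_i\pi_iu_iv_i/g$. By (2.1), its norm satisfies

$$\sqrt{\gamma/n}\,\|u\|_\infty\le\|u\|_\pi\le\|u\|_\infty.$$

Direct expansion gives

$$g(\alpha)=\big(1-\alpha(1-\beta_1)+\alpha^2\langle p,q\rangle\big)g,\tag{3.1}$$

$$\pi_i(\alpha)-\frac{\gamma g(\alpha)}n=(1-\alpha)\Big(\pi_i-\frac{\gamma g}n\Big)+\alpha\beta_1(1-\gamma)\frac gn+\alpha^2\Big(\pi_ip_iq_i-\frac{\gamma g}n\langle p,q\rangle\Big),\tag{3.2}$$

$$\xi(\alpha)=(1-\alpha)\xi-\alpha\bar r,\qquad\zeta(\alpha)=(1-\alpha)\zeta-\alpha\hat r.\tag{3.3}$$

The next two lemmas are forms of standard estimates; compare [8, 9, 14].

**Lemma 3.1.** *Let $\kappa_0=\min\{\beta_1(1-\gamma)/(2n),\ \beta_2-\beta_1,\ \beta_1-\bar\eta\bar\gamma\}$. If $\|r\|\le\bar\eta g$, then*

$$\kappa_0/P^2\le\alpha_k\le1/(\gamma P).$$

*If $\pi_l=\gamma g/n$ and $Q=\langle p,q\rangle-p_lq_l>0$ for some $l$, then also $\alpha_k\le1/(\gamma Q)$.*

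**Proof:** Let $\alpha\le\kappa_0/P^2$. The last term of (3.2) is at least $-2\alpha^2P^2g$, so (2.1) holds. Equation (3.1) gives the decrease required in Step 4, and also $g(\alpha)\ge(1-\alpha+\alpha\bar\eta\bar\gamma)g>0$. Positivity of $x$ and $z$ follows by continuity.

If $\gamma_p\|\xi\|\le g$, then (3.3) gives $\gamma_p\|\xi(\alpha)\|\le g(\alpha)$. Otherwise $\|\bar r\|\le\|\xi\|\le\epsilon_p$, and so $\|\xi(\alpha)\|\le\epsilon_p$. The same argument applies to $\zeta$. This proves the lower bound.

Nonnegativity gives $\alpha_kp_i,\alpha_kq_i\ge-1$. Since $p_i+q_i\le1/\gamma-1$, both numbers are at most $1/\gamma$. The final assertion follows from (3.2). ∎

**Lemma 3.2.** *Suppose that vectors $p,q$ satisfy $p+q=s$, $X(e+p)\in u+W$ and $Z(e+q)\in v+W^\perp$. Then, with $C$ depending only on $n$ and $\gamma$,*

$$\|p\|_\infty+\|q\|_\infty\le C\big(1+\|X^{-1}u\|_\infty+\|Z^{-1}v\|_\infty\big).$$

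**Proof:** The vectors $e+p-X^{-1}u$ and $e+q-Z^{-1}v$ are orthogonal in $\langle\cdot,\cdot\rangle$. Each therefore has $\pi$-norm at most that of their sum, $s+2e-X^{-1}u-Z^{-1}v$. ∎

Fix feasible $x^\circ$ and $z^\circ$, both positive if the problem is strictly feasible. Lemma 3.2 applies to (2.3) with $u=x^\circ+A^+\bar r$ and $v=z^\circ+\hat r$.

A *primal ray* is a unit vector generating an extreme ray of $W^\perp\cap\mathbb R^n_+$. Its *level* is $a^Tx^\circ\ge0$, where $a$ is the vector. *Dual rays* are defined in the same way from $W\cap\mathbb R^n_+$, with levels $a^Tz^\circ$. There are finitely many rays, and by Farkas' lemma

$$W+\mathbb R^n_+=\{h:\ a^Th\ge0\text{ for all primal rays }a\}.\tag{3.4}$$

The analogous formula holds for $W^\perp+\mathbb R^n_+$. Applying these formulas to $x^\circ-te$ and $z^\circ-te$ shows that (1.1) is strictly feasible exactly when all levels are positive. At least one ray exists, for if there is no primal ray, then (3.4) shows that $W$ contains a positive vector.

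We follow three quantities along a run.

- $\lambda_k$ is the largest $\lambda\le1/2$ such that $a^Tx^k\ge\lambda a^Tx^\circ$ for all primal rays and $a^Tz^k\ge\lambda a^Tz^\circ$ for all dual rays. It is positive.
- $\delta_k=\min_i\min\{1,x_i^k,z_i^k\}$.
- $\theta_k$ is the least $\theta\ge0$ such that $(x^{k+1},z^{k+1})\ge\exp(-\theta)(x^k,z^k)$.

**Lemma 3.3.** *Consider a stalled run with $\|r^k\|\le\bar\eta g_k$ for all $k$. The following hold with constants independent of $k$.*

(a) *$\sum\alpha_k<\infty$, $P_k\to\infty$ and $\theta_k\le\ln(CP_k)$. If the steps are equal, then $\sum\theta_k^2<\infty$.*

(b) *$P_k\le C(1/\lambda_k+\|r^k\|/\delta_k)$. If (1.1) is strictly feasible, then $\delta_k\ge\lambda_k/C$.*

(c) *$\delta_{k+1}\ge\exp(-\theta_k)\delta_k$ and $\lambda_{k+1}\ge\exp(-\theta_k)\lambda_k$. There is $r_0>0$ such that $\|r^k\|\le r_0$ implies $\lambda_{k+1}\ge\lambda_k$.*

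**Proof:** (a) Since $g_k>\epsilon^*$, Step 5 gives $\sum\alpha_k<\infty$. Lemma 3.1 then gives $P_k\to\infty$. All products $\pi_i^k$ lie in $[\gamma\epsilon^*/n,g_1]$. Therefore

$$x_i^k/x_i^{k+1}\le Cz_i^{k+1}/z_i^k\le C(1+P_k),$$

and the same holds with $x$ and $z$ exchanged. This bounds $\theta_k$. Next,

$$2\langle p,q\rangle=\|s\|_\pi^2-\|p\|_\pi^2-\|q\|_\pi^2\le C-(\gamma/n)P^2.$$

For equal steps, (3.1) thus yields $\alpha_k^2P_k^2\le C(g_k-g_{k+1}+\alpha_k^2)$. Hence $\sum\alpha_k^2P_k^2<\infty$, and $\theta_k\le2\alpha_kP_k$ for large $k$.

(b) By (3.4), $x-\lambda x^\circ\in h+W$ for some $h\ge0$. The vector $A(x-\lambda x^\circ)=(1-\lambda)b-\xi$ is bounded by (2.2). Taking a basic solution, we obtain $\|h\|\le C$. Thus there is a bounded $\bar x\in x+W$ with $\bar x\ge\lambda x^\circ$. Likewise there is a bounded $\bar z\in z+W^\perp$ with $\bar z\ge\lambda z^\circ$. From $(x-\bar x)^T(z-\bar z)=0$ we get

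$$\lambda(z^Tx^\circ+x^Tz^\circ)\le g+\bar x^T\bar z\le C.$$

Since $\pi_i\ge\gamma\epsilon^*/n$, it follows that $\|X^{-1}x^\circ\|_\infty+\|Z^{-1}z^\circ\|_\infty\le C/\lambda$. This and Lemma 3.2 prove (b).

(c) The first two inequalities follow from the definitions. For a primal ray,

$$a^Tx^{k+1}=(1-\alpha_p)a^Tx^k+\alpha_p(a^Tx^\circ+a^TA^+\bar r^k).$$

If the level is positive and $r^k$ is small enough, the last bracket is at least $a^Tx^\circ/2$. Hence $a^Tx^{k+1}\ge\lambda_ka^Tx^\circ$. This inequality is trivial for level zero, and dual rays are treated in the same way. ∎

We shall use Hardy's inequality [15]: for $t_i\ge0$,

$$\sum_j\Big(\frac1j\sum_{i\le j}t_i\Big)^2\le4\sum_it_i^2.$$

**Theorem 3.1.** *Suppose that a run of Algorithm 2.1 stalls on a solvable problem.*

(a) *Under Rule M, condition (M1) holds if the steps are equal, and (M2) holds if the problem is strictly feasible.*

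(b) *Under Rule S or F, the problem is not strictly feasible and $r^k\ne0$ for all large $k$. Moreover (S2), respectively (F2), holds. If the steps are equal, then (S1), respectively (F1), holds.*

**Proof:** (a) Put $B_j=\sum_{i\le j}\theta_{k_i}$. By Lemma 3.3(c), $\lambda_k\ge\lambda_1\exp(-B_j)$ for all $k\le k_{j+1}$. Lemmas 3.3(b) and 3.1 show that each exact iteration before $k_{j+1}$ has $\alpha_k\ge\exp(-2B_j)/C$. There are $k_{j+1}-j-1$ such iterations, and $\sum\alpha_k<\infty$. Consequently

$$\ln k_{j+1}\le C+\ln(j+1)+2B_j.\tag{3.5}$$

For equal steps, $\sum\theta_k^2<\infty$, and Hardy's inequality gives (M1). For a strictly feasible problem, Lemma 3.3(b) gives $P_k\le C/\lambda_k$ at every iteration. Thus $\theta_{k_{j+1}}\le C+B_j$ and $B_{j+1}\le2B_j+C$. It follows that $B_j=O(2^j)$, and (3.5) gives (M2).

(b) Under Rule S write $\eta_k=\phi(\alpha_k)$. Under both rules $\eta_k\to0$, so $r^k\to0$. By Lemma 3.3(c), $\inf\lambda_k>0$. Since $P_k\to\infty$, Lemma 3.3(b) forces $\|r^k\|/\delta_k\to\infty$. Hence $r^k\neq 0$ for large $k$ and $\delta_k\to0$, which excludes strict feasibility.

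Put $\ell_k=|\ln\delta_k|$ and $D_k=|\ln\eta_k|$. There is $k_0$ such that, for $k\ge k_0$,

$$P_k\le C\eta_k/\delta_k,\qquad D_k\le\ell_k\le\ell_{k_0}+\sum_{k_0\le i<k}\theta_i.\tag{3.6}$$

Consider Rule F. For equal steps, (3.6) and Hardy's inequality give (F1). For arbitrary steps,

$$\ell_{k+1}\le\ell_k+\ln(CP_k)\le2\ell_k-D_k+C.$$

Multiplying by $2^{-k-1}$ and summing gives (F2), because $\ell_k\ge0$.

Now consider Rule S. Given $t\in(0,1]$, apply (3.6) to the first $k\ge k_0$ with $\alpha_k\le t$. Monotonicity of $\phi$ gives

$$|\ln\phi(t)|\le\ell_{k_0}+\sum_{i:\ \alpha_i>t}\theta_i.\tag{3.7}$$

For equal steps, integration yields

$$\int_0^1\frac{|\ln\phi(t)|}{\sqrt t}\,dt\le2\ell_{k_0}+2\sum_i\theta_i\sqrt{\alpha_i}\le2\ell_{k_0}+2\Big(\sum_i\theta_i^2\sum_i\alpha_i\Big)^{1/2}<\infty.$$

For arbitrary steps, Lemmas 3.1 and 3.3(a) give $\theta_i\le C(1+|\ln\alpha_i|)$. Also $\int_0^\alpha(1+|\ln t|)^{-1}dt\le\alpha/(1+|\ln\alpha|)$. By (3.7), the integral in (S2) is at most $\ell_{k_0}+C\sum\alpha_i<\infty$. ∎

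## 4. EXAMPLES OF STALLING

### 4.1. Equal Steps

Let (1.1) be solvable, with $2\le m\le n-2$. Fix a primal ray $a$ with level $\sigma$ and support $J$, and let $I$ be the complement of $J$. Since $a$ is extreme, every vector of $W^\perp$ supported in $J$ is a multiple of $a$. As $m\ge2$, the set $I$ is nonempty. Taking orthogonal complements gives

$$a^\perp=W+\{u:\ u_J=0\}.\tag{4.1}$$

For $\rho\ge1$ and $T\ge0$ we start from

$$z^1=\rho e+Ta,\qquad x_i^1=\rho^2/z_i^1,\qquad A^Ty^1=-Ta.\tag{4.2}$$

All products equal $\rho^2$, and $\xi^1,\zeta^1=O(\rho)$. Thus the point is in $\mathcal N$ for large $\rho$. Constants in this subsection are independent of $\rho$ and $T$. The quantity $d=a^Tx$ initially satisfies $d_1\le\sqrt n\rho$ and $Td_1\le n\rho^2$.

At an iterate, let $f=\tau Z^{-1}a$, with $\tau>0$ chosen so that $a^TXf=d$. Equivalently, $\langle f,f\rangle=\langle f,e\rangle$. It follows that

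$$f_I=0,\qquad1\le\|f\|_\infty\le\sqrt{n/\gamma},\qquad\|Xf\|\le Cd.$$

For a real number $K$, called the *control*, we use the residual

$$\bar r=(K-\sigma/d)AXf,\qquad\hat r=0.$$

The control $K=\sigma/d$ gives the exact direction. Since $a^T(x+\Delta x)=Kd$, we have, for a constant $C_1$,

$$\|r\|\le C_1|Kd-\sigma|,\qquad d(\alpha)=\big(1+\alpha(K-1)\big)d.\tag{4.3}$$

For a dual ray, exchange $x$ with $z$ and $W$ with $W^\perp$, start from $y^1=0$, and use $\bar r=0$, $\hat r=(K-\sigma/d)Zf$. The arguments are unchanged, with $n-m\ge2$ in place of $m\ge2$. We give them for a primal ray.

**Lemma 4.1.** *There are $\kappa_1,\kappa_2\in(0,1)$, $C_2$ and $\rho_0$ with the following property for $\rho\ge\rho_0$ and $T\ge0$. Suppose that the first $k$ iterations from (4.2) use equal steps and controls with*

$$\sum_{j\le k}K_j^{-2}\le\kappa_2,\qquad d_j\le\sqrt n\rho,\qquad\|r^j\|\le\bar\eta\gamma\rho^2\qquad(j\le k).$$

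(a) *Then $g_{k+1}\ge\gamma\rho^2>\epsilon$ and $\kappa_1K_k^{-2}\le\alpha_k\le2/(\gamma|K_k|)$.*

(b) *If also $k\ge2$, and $d_j\le\sigma$ and $\|r^j\|\le\rho$ for all $j\le k$, then $\alpha_k\le C_2K_k^{-2}$.*

**Proof:** (a) We show by induction that

$$x_i,z_i\ge\gamma^{1/4}\rho\qquad(i\in I)\tag{4.4}$$

along all the steps. Assume (4.4) at the iterates $1,\dots,k$. At each of them $\gamma\rho^2\le g\le n\rho^2$. For $i\in J$ we have $x_i\le d/a_i\le C\rho$, so (2.1) gives $z_i\ge\rho/C$.

The vector $x^\circ-(\sigma/d)Xf$ is bounded and orthogonal to $a$. By (4.1), it lies in $u+W$ for a bounded $u$ with $u_J=0$. Since $Zf\in W^\perp$,

$$X(e+p-Kf)\in u+W,\qquad Z(e+q+Kf)\in z^\circ+W^\perp.$$

Lemma 3.2, applied to $p-Kf$ and $q+Kf$, gives

$$p=Kf+O(1),\qquad q=-Kf+O(1).\tag{4.5}$$

For small $\kappa_2$ every $|K_j|$ is large. Then $|K|/2\le P\le C|K|$, and Lemma 3.1 gives the stated bounds on the step length. Moreover

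$$\langle p,q\rangle=-K^2\|f\|_\pi^2+O(|K|)\le-\gamma K^2/(2n).$$

By (3.1), $g_{j+1}\le g_j\exp(-\gamma\alpha_j^2K_j^2/(2n))$. Using $g_1/g_k\le n/\gamma$ and $\alpha_k|K_k|\le2/\gamma$, we obtain $\sum_{j\le k}\alpha_j^2K_j^2\le C$. The Cauchy–Schwarz inequality now gives

$$\sum_{j\le k}\alpha_j\le C\sqrt{\kappa_2}.$$

For $i\in I$, the numbers $p_i$ and $q_i$ are bounded by (4.5). Hence $x_i,z_i\ge(1-C\sqrt{\kappa_2})\rho$ through the end of step $k$. For small $\kappa_2$ this proves (4.4), and with it $g_{k+1}\ge\gamma\rho^2$.

(b) By (3.3), $\xi,\zeta=O(\rho)$ along the steps. For large $\rho$, therefore, (2.2) is strict at the end of step $k-1$. The decrease condition is strict there because $\langle p,q\rangle<0$. Condition (2.1) is strict on $I$ because $\pi_i\ge\sqrt\gamma\rho^2>\gamma g/n$. Since $\alpha_{k-1}<1$ is maximal, iterate $k$ has $\pi_l=\gamma g/n$ for some $l\in J$.

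At this iterate, $z-z^\circ+\zeta$ lies in $W^\perp$, and its components in $I$ are $O(\rho)$ by (4.4). Restriction from $W^\perp$ to $I$ has kernel $\mathbb Ra$. Hence $z=\tau'a+O(\rho)$ for some $\tau'$.

On $J$ we have $x_i\le\sigma/a_i$, so $z_i\ge\rho^2/C$ and $\tau'a_i/z_i=1+O(1/\rho)$. The normalization of $f$ then gives $f_i=1+O(1/\rho)$ on $J$. Since $I\ne\emptyset$, we get $\|f\|_\pi^2\le1-\gamma/n+O(1/\rho)$. Thus, for large $\rho$ and small $\kappa_2$,

$$\langle p,q\rangle-p_lq_l=K^2(f_l^2-\|f\|_\pi^2)+O(|K|)\ge\gamma K^2/(2n).$$

The last assertion of Lemma 3.1 completes the proof. ∎

By (4.3) and Lemma 4.1(a), a negative control $K_k=-1/t$ gives

$$d_{k+1}\le\exp(-\kappa_1t)\,d_k.\tag{4.6}$$

The decrease is of first order in $t$, while the control uses only $t^2$ of the allowance $\kappa_2$. The next lemma exploits this difference.

**Lemma 4.2.** *Let $D_j\ge0$ be nondecreasing, with $\sum(D_j/j)^2<\infty$. There are $\kappa>0$ and numbers $t_j\ge\kappa/j$ such that $\sum t_j^2\le\kappa_2/2$ and*

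$$E_j:=\exp\Big(\kappa_1\sum_{i<j}t_i\Big)\ge\kappa j^2\exp(D_j).$$

**Proof:** The numbers $t_i'=2(D_{2i}+1)/(\kappa_1i)$ are square summable. We have $\sum_{i<j}2/i\ge2\ln j$ and, for $j\ge2$, $\sum_{j/2\le i<j}2D_{2i}/i\ge D_j$. Put $t_i=\min\{t_0,t_i'\}$. For small $t_0>0$, dominated convergence gives $\sum t_i^2\le\kappa_2/2$. Only finitely many terms have changed, so a suitable $\kappa$ exists. ∎

**Theorem 4.1.** *Let (1.1) be solvable, let $2\le m\le n-2$, and let the steps be equal.*

(a) *If the problem is strictly feasible and (M1) holds, then Rule M admits a stalled run from a point of $\mathcal N$ at which all products $x_iz_i$ are equal.*

(b) *If the problem is not strictly feasible and (S1), respectively (F1), holds, then Rule S, respectively Rule F, admits a stalled run from $x=z=\rho e$, $y=0$ for every sufficiently large $\rho$.*

(c) *For any $\eta\in(0,\bar\eta]$, the rule $\|r^k\|\le\eta g_k$ admits a stalled run from $x=z=\rho e$, $y=0$ for every sufficiently large $\rho$.*

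**Proof:** In each case we verify the hypotheses of Lemma 4.1 by induction on $k$. The gap then stays above $\epsilon$, and the run stalls.

(a) Take any ray. Its level $\sigma$ is positive. Apply Lemma 4.2 with $D_j=\ln k_j$. Choose $\rho\ge\max\{\rho_0,\sigma\}$ so that $2C_1\sigma\le\min\{\rho,\eta\gamma\rho^2\}$. Put $M_k=\sigma/d_k$. By increasing $T$ we can make $M_1$ as large as we wish.

Use the control $-1/t_j$ at iteration $k_j$, and the exact direction $K_k=M_k$ at all other iterations. Let $j(k)$ be the least $j$ with $k\le k_j$. Then

$$H:=\sum_k\frac1{E_{j(k)}}\le\sum_j\frac{k_j}{E_j}\le\sum_j\frac1{\kappa j^2}<\infty.$$

We claim that, if $M_1$ is large enough,

$$M_k\ge(\gamma M_1/6)\,E_{j(k)}\qquad\text{for all }k.\tag{4.7}$$

Suppose that this holds up to iteration $k$. Then $d\le\sigma$ up to that iteration. Since $E_j\ge1$, the exact iterations contribute at most $(6/(\gamma M_1))^2H\le\kappa_2/2$ to $\sum K^{-2}$. The inexact ones contribute at most $\kappa_2/2$.

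At an iteration $k_j\le k$ we have $t_jM_{k_j}\ge\kappa^2\gamma M_1/6\ge1$. By (4.3), $\|r\|\le2C_1\sigma$ there. Thus Rule M is satisfied and Lemma 4.1 applies.

By (4.6), an inexact iteration does not decrease $M_k/E_{j(k)}$. An exact iteration gives $M_{k+1}\ge M_k/(1+\alpha_kM_k)$. For $k=1$ this is at least $\gamma M_1/3$, by Lemma 4.1(a). For $k\ge2$ it is at least $M_k-\alpha_kM_k^2\ge M_k-C_2$, by Lemma 4.1(b). Therefore

$$M_{k+1}/E_{j(k+1)}\ge\gamma M_1/3-C_2H\ge\gamma M_1/6,$$

which proves (4.7).

(b) Take a ray of level $\sigma=0$, and take $T=0$. All controls will be negative, so $d_k\le\sqrt n\rho$.

For Rule F, apply Lemma 4.2 with $D_k=|\ln\eta_k|$ and use $K_k=-1/t_k$. By (4.3) and (4.6),

$$\|r^k\|\le\frac{C_1\sqrt n\rho}{t_kE_k}\le\frac{C_1\sqrt n}{\kappa^2}\,\rho\,\eta_k.$$

For large $\rho$ this is at most $\eta_k\gamma\rho^2\le\eta_kg_k$, simultaneously for all $k$.

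For Rule S, put $D_j=|\ln\phi(\kappa_14^{-j})|$. Splitting the integral in (S1) at the points $\kappa_14^{-j}$ shows that $\sum2^{-j}D_j<\infty$. We proceed in stages $j=j_0,j_0+1,\dots$. Stage $j$ consists of

$$N_j=\lceil2^j(D_{j+1}+j)/\kappa_1\rceil$$

iterations with control $-2^j$. Choose $j_0\ge1$ so that $\sum_{j\ge j_0}N_j4^{-j}\le\kappa_2$.

By (4.6), stage $j$ multiplies $d$ by at most $\exp(-D_{j+1}-j)$. Hence, during any stage $j>j_0$, we have $2^jd\le2\sqrt n\rho\exp(-D_j)$. During stage $j_0$ we have $2^{j_0}d\le2^{j_0}\sqrt n\rho$. Thus $\|r^k\|\le C\rho\exp(-D_j)$ during every stage $j$, with $C$ independent of $j$ and $\rho$. For large $\rho$, Lemma 4.1(a) gives

$$\|r^k\|\le\gamma\rho^2\phi(\kappa_14^{-j})\le\phi(\alpha_k)g_k.$$

(c) Take any ray and $T=0$, and repeat the construction for Rule F with $D_k=0$. Now $\|r^k\|\le C_1(\sqrt n\rho/\kappa^2+\sigma)$, which is at most $\eta\gamma\rho^2$ for large $\rho$. ∎

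### 4.2. Free Steps

For $b\in\{0,1\}$ consider

$$\text{minimize } x_2\quad\text{subject to}\quad x_1=b,\quad x\ge0.\tag{4.8}$$

The dual constraints are $y+z_1=0$ and $z_2=1$. The problem is solvable, and it is strictly feasible when $b=1$.

We start from $x=(d,G)$, $z=(G/d,1)$, $y=-G/d$, where $0<d\le1$ and $G/2>\max\{\epsilon,\gamma_p,2\}$. We always take $\hat r=0$, so that $\zeta=0$ and $q_2=0$.

A primal step of length $\alpha_p$ replaces $x_2$ by $(1-\alpha_p)x_2+\alpha_p\beta_1g/2$. In our runs $x_1\le1$, and the primal step lengths have sum at most $1/2$. Consequently $g\ge x_2\ge G/2$, condition (2.2) is strict, and the run does not stop.

For $R\ge R_0:=25/\gamma^2$, an *$R$-jump* is the iteration with

$$\bar r=(2-R)x_1-b,\qquad\alpha_p=1/R,\qquad\alpha_d=1.$$

It has $|\bar r|\le Rx_1+b$, $p_1=1-R$ and $q_1=R-1+s_1$. Marking the new point by $+$, we find

$$x_1^+=x_1/R,\qquad\pi_i^+=(1-1/R)\pi_i+\beta_1g/(2R)\quad(i=1,2).\tag{4.9}$$

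Thus (2.1) is preserved, equal products remain equal, and $g^+=(1-(1-\beta_1)/R)g$.

A common step of length $1/R$ would give $\pi_1(1/R)\le3g/R<\gamma^2g/8$ and $\pi_2(1/R)\ge\gamma g/4$, which violates (2.1). Hence $\alpha_k<1/R$, and the jump is allowed by Step 5.

If $\pi_1=\pi_2=\pi$, then also

$$\alpha_k\ge\kappa_3/R,\qquad\text{where }\kappa_3=(1-\gamma)/2.\tag{4.10}$$

Indeed, $-R^2\le p_1q_1\le0$ in this case. For $\alpha\le\kappa_3/R$ we have $\pi_2(\alpha)\ge\pi/2$, and

$$\pi_2(\alpha)\ge\pi_1(\alpha)\ge\pi_2(\alpha)-\kappa_3^2\pi\ge\gamma\pi_2(\alpha).$$

This gives (2.1), and the decrease condition follows from (3.1).

**Theorem 4.2.** *Let the steps be free. If (M2) holds, then Rule M admits a stalled run on (4.8) with $b=1$. If (S2), respectively (F2), holds, then Rule S, respectively Rule F, admits a stalled run on (4.8) with $b=0$.*

**Proof:** *Rule M.* Take $G\ge4/\eta$ and put $M=1/x_1$. At the iterations $k_j$ make an $M$-jump. It has $|\bar r|\le2\le\eta g$ and replaces $M$ by $M^2$. At all other iterations use the exact direction with equal steps.

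For large $M$, an exact direction has $p_1=M-1$ and $-p_1q_1\ge M^2/2$. By Lemma 3.1, $\alpha_k<1$ and $M^+\ge\gamma M/2$. By (3.1) and (3.2), the only condition that can end the step is (2.1) for $i=1$. If the next iteration is also exact, Lemma 3.1 therefore applies to it with $Q\ge M^2/4$. It gives $\alpha\le4/(\gamma M^2)$ and $M^+\ge M-4/\gamma$.

Put $\nu=\gamma^2/16$. A block of at most $\nu M$ exact iterations that starts from a large value $M$ thus keeps $1/x_1\ge\gamma M/4$. Each of its steps increases $x_1$ by $\alpha(1-x_1)\ge\alpha/2$. The primal step lengths of the block and of the following jump therefore have sum at most $12/(\gamma M)$. After that jump, $1/x_1\ge\nu M^2$.

By (M2) there is an arbitrarily large $H$ with $k_j\le H^{2^j}$ for all $j$. Start with $\nu M=H^2$. By induction, $\nu M\ge H^{2^j}$ at the beginning of the possibly empty block that precedes $k_j$. The sum of all primal step lengths is at most $\sum_jH^{-2^j}\le1/2$.

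*Rule F.* At iteration $k$ make a jump with $R_k=\eta_k/x_1^k$, so that $|\bar r|\le\eta_k\le\eta_kg_k$. Put $\ell_k=|\ln x_1^k|$ and $D_k=|\ln\eta_k|$. By (4.9), $\ell_{k+1}=2\ell_k-D_k$. Therefore

$$2^{-k}\ln R_k=2^{-k}(\ell_k-D_k)\ge\ell_1/2-\sum_i2^{-i}D_i.$$

By (F2), the right side is at least $\ln R_0$ when $d$ is small. Then $R_k\ge R_0^{2^k}$ and $\sum1/R_k\le1/2$.

*Rule S.* Put $D_j=|\ln\phi(\kappa_32^{-j})|$. Splitting the integral in (S2) at the points $\kappa_32^{-j}$ shows that $\sum2^{-j}D_j/j<\infty$. For $j\ge j_0$, let stage $j$ consist of

$$N_j=1+\lceil D_{j+1}/(j\ln2)\rceil$$

jumps with $R=2^j$. Choose $j_0$ so that $2^{j_0}\ge R_0$ and $\sum_{j\ge j_0}N_j2^{-j}\le1/2$. Take $d=2^{-j_0}\exp(-D_{j_0})$.

Stage $j$ ends with $x_1\le2^{-j}\exp(-D_{j+1})$. During every stage $j$, therefore, (4.10) gives

$$|\bar r|\le2^jx_1\le2\exp(-D_j)\le\phi(\alpha_k)g_k.\qquad∎$$

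Theorems 3.1, 4.1 and 4.2 together prove all six equivalences in the table.

## 5. CONCLUDING REMARKS

We have found exactly when each of three termination rules guarantees convergence of Algorithm 2.1. For example, $\phi(t)=\bar\eta\exp(-t^{-s})$ with $s>0$ suffices for all solvable problems if and only if $s\ge1/2$ for equal steps, and if and only if $s\ge1$ for free steps. The number of correct digits demanded from the linear solver must thus grow like a power of $1/\alpha_k$.

Theorem 3.1(b) also shows how the two ideas in [9] can be combined. Under Rule S with any admissible $\phi$, including a linear one, the algorithm terminates on every solvable problem provided that no run can use inexact directions forever without a further exact one. The exact directions may be arbitrarily rare. No estimate of the singular values of $A$ or of the size of a solution is needed. Theorem 3.1 concerns individual runs, so it also covers schedules chosen during the computation.

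The examples show what a termination test permits. They do not show that a particular Krylov method produces these residuals. The start in Theorem 4.1(a) is exactly centered but may be close to the boundary of the orthant, and Theorem 4.2 selects the step lengths as well as the residuals. The thresholds refer to the maximal step in Step 4, and other line searches may have different ones.

## REFERENCES

[1] M. Kojima, N. Megiddo and S. Mizuno, A primal-dual infeasible-interior-point algorithm for linear programming, **Mathematical Programming**, Vol. 61, pp. 263–280, 1993.

[2] S. Bellavia, Inexact interior-point method, **Journal of Optimization Theory and Applications**, Vol. 96, pp. 109–121, 1998.

[3] R.S. Dembo, S.C. Eisenstat and T. Steihaug, Inexact Newton methods, **SIAM Journal on Numerical Analysis**, Vol. 19, pp. 400–408, 1982.

[4] J. Korzak, Convergence analysis of inexact infeasible-interior-point algorithms for solving linear programming problems, **SIAM Journal on Optimization**, Vol. 11, pp. 133–148, 2000.

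[5] R.W. Freund, F. Jarre and S. Mizuno, Convergence of a class of inexact interior-point algorithms for linear programs, **Mathematics of Operations Research**, Vol. 24, pp. 50–71, 1999.

[6] G. Zhou and K.-C. Toh, Polynomiality of an inexact infeasible interior point algorithm for semidefinite programming, **Mathematical Programming**, Vol. 99, pp. 261–282, 2004.

[7] G. Al-Jeiroudi and J. Gondzio, Convergence analysis of the inexact infeasible interior-point method for linear optimization, **Journal of Optimization Theory and Applications**, Vol. 141, pp. 231–247, 2009.

[8] F. Zanetti and J. Gondzio, A new stopping criterion for Krylov solvers applied in interior point methods, arXiv:2106.16090.

[9] V. Baryamureeba, T. Steihaug and M. El Ghami, A review of termination rules of an inexact primal-dual interior point method for linear programming problems, **Investigación Operacional**, 2018.

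[10] V. Baryamureeba and T. Steihaug, On the convergence of an inexact primal-dual interior point method for linear programming, **LSSC 2005**, LNCS 3743, pp. 629–637, 2006.

[11] V. Baryamureeba, T. Steihaug and Y. Zhang, Application of a class of preconditioners to large scale linear programming problems, **Euro-Par'99**, LNCS 1685, pp. 1044–1048, 1999.

[12] G. Haeser, O. Hinder and Y. Ye, On the behavior of Lagrange multipliers in convex and nonconvex infeasible interior point methods, arXiv:1707.07327.

[13] A. Wächter and L.T. Biegler, Failure of global convergence for a class of interior point methods for nonlinear programming, **Mathematical Programming**, Vol. 88, pp. 565–574, 2000.

[14] S.J. Wright, **Primal-Dual Interior-Point Methods**, SIAM, 1997.

[15] G.H. Hardy, J.E. Littlewood and G. Pólya, **Inequalities**, second edition, Cambridge University Press, 1952.
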